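\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\ce}{\mathrm{ce}}
\newcommand{\bce}{\mathrm{bce}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}

\title{Global Convergence to Neural Collapse in Normalized Spaces:\\ Exact Rates for CE and BCE at Every Scale Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With normalized features and classifiers, the cross-entropy (CE) and binary cross-entropy (BCE) losses are both minimized by neural collapse. Recent work argues that an extreme scale factor $\gamma$ slows the approach to this minimum, but proves neither convergence nor a sharp rate. We prove both in the unconstrained feature model with $K\ge3$ balanced classes, feature dimension $d$, and trainable biases. For every $\gamma>0$, each second-order critical point is a global minimizer when $d\ge K$ for CE and when $d\ge K+1$ for BCE. This proves a conjecture of Yaras et al., and the dimension for CE is optimal. Gradient flow converges to neural collapse from almost every initial point, at an exponential rate that we determine exactly. For large $\gamma$ the rate has order $\gamma^{-1}\e^{-K\gamma/(K-1)}$ for CE and $\e^{-K\gamma/(2(K-1))}$ for BCE. For small $\gamma$ and $K\ge4$ it has order $\gamma^2$ for both. From an explicit low-loss region, we also prove upper and lower bounds on the training time that match up to a polynomial in $\gamma$.
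\end{abstract}

\section{Introduction}

A classifier can label every training sample correctly long before its features become compact within classes and well separated between classes. The ideal feature geometry is \textbf{neural collapse (NC)} \cite{papyan}, in which the features of each class coincide with their classifier vector and the classes form a regular simplex. When features and classifier vectors are normalized, the scores are multiplied by a scale factor $\gamma$, and this factor strongly affects how soon NC appears.

Li et al.\ \cite{li26} studied this effect for the CE and BCE losses. Their Theorems 1 and 2 identify the global minimizers of both losses as NC configurations. Their Theorems 5 and 6 state that convergence slows linearly as $\gamma\to0$, and exponentially as $\gamma\to\infty$ once the scores satisfy certain critical conditions. The proofs bound one gradient update from above at a fixed configuration. They leave open whether training reaches NC at all, what the true rate is, and whether BCE has a better exponent than CE.

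This paper answers these questions in the same model. The contributions are as follows.
\begin{itemize}
\item We extend the characterization of global minimizers to all second-order critical points, for every $\gamma>0$, when $d\ge K$ for CE and $d\ge K+1$ for BCE (Theorem~\ref{t:land}). For CE with $d=K-1$, we show that spurious local minima can occur, and we locate their onset in $\gamma$ within a constant factor (Theorem~\ref{t:low}).
\item We prove that gradient flow reaches NC from almost every initial point, and give its exact rate for all $\gamma$, $K$ and class sizes $n$ (Theorem~\ref{t:rate}). The large-$\gamma$ exponent of BCE is half that of CE. The small-$\gamma$ rate is quadratic rather than linear when $K\ge4$.
\item We bound the time needed to come within a factor two of the minimum loss (Theorem~\ref{t:time}). The lower bound needs only that the initial loss be at least four times the minimum. The upper bound holds on an explicit sublevel set whose exponent cannot be improved when $K\ge4$.
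\end{itemize}

\section{Related Works}

\textbf{Minima of the losses.}\quad
NC minimizers of normalized CE were identified in \cite{graf,lu,yaras}. BCE was treated with weight decay in \cite{li25}, with normalization in \cite{li26}, and with class-wise averaging on imbalanced data in \cite{li26b}. Alcala et al.\ \cite{alcala} study CE when $d+2\le K\le2d$. These descriptions of minimizers do not by themselves exclude other local minima.

\textbf{Optimization landscapes.}\quad
With weight decay in place of normalization, CE has no spurious local minima for $d>K$ \cite{zhu} and for $d=K$ \cite{shen}. The closest landscape result is that of Yaras et al.\ \cite{yaras}. For normalized CE without biases, they prove that all non-global critical points are strict saddles if $d>K$ and
\[
\gamma<2(d-2)\big(1+(K\bmod 2)/K\big)^{-1},
\]
and they conjecture that the bound on $\gamma$ is unnecessary. We remove that bound, allow $d=K$, and include biases and BCE. Like these works, we use the rank-deficiency certificate from low-rank semidefinite optimization \cite{journee}.

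\textbf{Convergence rates.}\quad
Wang et al.\ \cite{wang} obtain linear convergence to NC in an unconstrained feature model from an error bound. Our concern is the exact rate in the normalized model and its dependence on $\gamma$. The dynamical tools we use are standard: convergence of analytic gradient flows \cite{loj}, avoidance of strict saddles \cite{lee}, and local convergence to a nondegenerate manifold of minima \cite{rebjock}. One margin estimate is a quantitative form of the Radon partition argument, which is applied to NC in \cite{alcala}.

\section{Preliminaries}

There are $K\ge3$ classes with $n\ge1$ samples each. Put $N=nK$, and let $y_i$ be the label of sample $i$. The variables are unit classifier vectors $w_k\in\R^d$, which form the rows of $W$, unit features $h_i\in\R^d$, which form the rows of $H$, and biases $b\in\R^K$. Thus $x=(W,H,b)$ ranges over $\mathcal X=(\mathbb S^{d-1})^{K+N}\times\R^K$, with the product metric. The objective is
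\[
f(x)=\frac1N\sum_{i=1}^N L_{y_i}(z_i),\qquad z_i=\gamma Wh_i-b,
\]
where $L_k$ is one of the convex functions
\[
L^{\ce}_k(z)=\log\sum_j\e^{z_j}-z_k,\qquad
L^{\bce}_k(z)=\sum_j\log(1+\e^{z_j})-z_k .
\]
A \emph{second-order critical point} satisfies $\grad f=0$ and $\Hess f\succeq0$, with Riemannian derivatives. Every local minimizer is such a point. Training is modeled by the gradient flow $\dot x=-\grad f(x)$.

Write $r=1/(K-1)$ and $\kappa=K/(K-1)$, and let $\sigma$ be the sigmoid. We use the following known result.

\begin{theorem}[{\cite[Theorems 1 and 2]{li26}}]\label{t:known}
For $d\ge K-1$ and $\gamma>0$, the global minimizers of $f$ are exactly the points with
\[
h_i=w_{y_i},\qquad w_j^\top w_k=-r\quad(j\ne k),\qquad b=b^\star\one .
\]
For CE, $b^\star$ is arbitrary. For BCE, it is the unique solution of $\sigma(b^\star-\gamma)=(K-1)\sigma(-r\gamma-b^\star)$.
\end{theorem}

We call these the \emph{NC points} and denote the minimum by $f^\star$. At an NC point, the probability assigned to each wrong class is
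\begin{equation}\label{e:q}
q_{\ce}=\frac1{K-1+\e^{\kappa\gamma}},\qquad
q_{\bce}=\frac2{K+\sqrt{(K-2)^2+4(K-1)\e^{\kappa\gamma}}}.
\end{equation}
As $\gamma\to\infty$, we have $f^\star_{\ce}\sim(K-1)\e^{-\kappa\gamma}$ and $f^\star_{\bce}\sim2\sqrt{K-1}\,\e^{-\kappa\gamma/2}$.

We also use the two critical conditions of \cite{li26}. \textbf{CC I} requires $w_{y_i}^\top h_i>w_j^\top h_i$, and \textbf{CC II} requires $w_{y_i}^\top h_i>0>w_j^\top h_i$, in both cases for all $i$ and all $j\ne y_i$.

\section{Main Theoretical Results}

\subsection{Minima of Normalized BCE and CE}

\begin{theorem}\label{t:land}
Let $\gamma>0$.
\begin{itemize}
\item[(a)] If $d\ge K$ for CE, or $d\ge K+1$ for BCE, then every second-order critical point is an NC point.
\item[(b)] If $d\ge K-1$, then every second-order critical point that satisfies CC I for CE, or CC II for BCE, is an NC point.
\end{itemize}
\end{theorem}

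\begin{theorem}\label{t:low}
Let $d=K-1$.
\begin{itemize}
\item[(a)] For CE with $K\ge4$ and $0<\gamma\le(K-2)/2$, every second-order critical point is an NC point.
\item[(b)] For CE with $\gamma>K-1$, there is a non-global local minimizer for all sufficiently large $n$. The same holds for BCE with $K=4$ and each sufficiently large $\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendices~\ref{a:land} and~\ref{a:low}.
\end{proof}

The CE statements in both theorems also hold with the biases fixed at zero. Theorem~\ref{t:land}(a) therefore proves the conjecture of \cite{yaras} on the scale factor, and Theorem~\ref{t:low}(b) shows that $d\ge K$ cannot be weakened. The proof of Theorem~\ref{t:land}(a) also applies to arbitrary positive class sizes, where it shows that every second-order critical point is a global minimizer.

\subsection{Convergence of Normalized CE and BCE}

Let $q$ be given by \eqref{e:q}, and set
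\[
a=(K-1)q,\qquad D=\begin{cases}q&\text{(CE)},\\ q(1-q)&\text{(BCE)},\end{cases}\qquad A=r\gamma^2D,\qquad B=\gamma q .
\]
For $(\alpha_1,\alpha_2,\zeta)\in\R^3$, put $P=\gamma(r\alpha_1+\alpha_2)-\zeta$ and $R=\gamma(1-r^2)\alpha_1+r\zeta$. Define the quadratic form
\begin{equation}\label{e:Phi}
\begin{split}
\Phi={}&(K-2)B(\alpha_1^2+\alpha_2^2-2r\alpha_1\alpha_2)+(1-r)DP^2\\
&+\frac1K\begin{cases}a(1-a)(R+\zeta)^2&\text{(CE)},\\ (K-1)DR^2+a(1-a)\zeta^2&\text{(BCE)}.\end{cases}
\end{split}
\end{equation}
The convergence rate is $\rho=\min\{\rho_1,\rho_2,\rho_3\}>0$, where
\[
\rho_1=\frac Bn,\qquad
\rho_2=\min_{(\alpha_1,\alpha_2,\zeta)\ne0}\frac{\Phi}{(K-2)(\alpha_1^2+n\alpha_2^2)+\zeta^2},
\]
and $\rho_3$ is the smaller root of
\begin{equation}\label{e:quad}
ns^2-(n+1)(A+B)s+4AB=0 .
\end{equation}
For $K=3$ we set $\rho_3=\infty$ instead. Note that $\rho_2$ is the least eigenvalue of an explicit $3\times3$ matrix.

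\begin{theorem}\label{t:rate}
Let $\gamma>0$, and let $d\ge K$ for CE or $d\ge K+1$ for BCE.
\begin{itemize}
\item[(a)] For almost every initial point, gradient flow converges to an NC point $x_\infty$, and
\[
\operatorname{dist}(x(t),x_\infty)=O(\e^{-\theta t})
\]
holds for every $\theta<\rho$ and for no $\theta>\rho$.
\item[(b)] For fixed $K$ and $n$, as $\gamma\to\infty$,
\[
\rho_{\ce}\sim\frac{2K(K-1)}{K-2}\,\frac{\e^{-\kappa\gamma}}{\gamma},\qquad
\rho_{\bce}\sim\frac{\sqrt{K-1}}K\,\e^{-\kappa\gamma/2}.
\]
\item[(c)] For fixed $K\ge4$ and $n$, as $\gamma\to0$,
\[
\rho_{\ce}\sim\frac{4\gamma^2}{(n+1)K(K-1)},\qquad
\rho_{\bce}\sim\frac{4\gamma^2}{(n+1)K^2}.
\]
For $K=3$, both rates are $\Theta(\gamma)$.
\end{itemize}
\end{theorem}

The next theorem concerns finite times. Let $T$ be the first time at which $f(x(t))\le2f^\star$. Put $\omega=1$ for CE and $\omega=1/2$ for BCE.

\begin{theorem}\label{t:time}
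Let $d\ge K-1$ and $\gamma\ge1$.
\begin{itemize}
\item[(a)] If $f(x(0))\ge4f^\star$, then $T\ge1/(48\gamma^2f^\star)$.
\item[(b)] Fix $m\in(1,\kappa)$. There is a constant $C=C(K,n,m)$ such that every trajectory with
\begin{equation}\label{e:basin}
f(x(0))\le\frac{\e^{-\omega m\gamma}}{2N}
\end{equation}
converges to an NC point and satisfies $f(x(t))-f^\star\le C\gamma^2/t$ for all $t>0$. In particular, $T\le C\gamma^2/f^\star$.
\item[(c)] If $K\ge4$ and $m<1$, then for all large $\gamma$ some non-global critical point satisfies \eqref{e:basin}.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendices~\ref{a:rate} and~\ref{a:time}.
\end{proof}

These theorems allow the following comparison of the two losses.
\begin{itemize}
\item[(1)] \textbf{BCE halves the exponent of the training time.} For large $\gamma$, the set of initial points satisfying both (a) and (b) of Theorem~\ref{t:time} is nonempty. Uniformly on this set,
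\[
\log T_{\ce}=\frac{K\gamma}{K-1}+O(\log\gamma),\qquad
\log T_{\bce}=\frac{K\gamma}{2(K-1)}+O(\log\gamma).
\]
For $K=10$ the two coefficients are about $1.11$ and $0.56$. For comparison, the ResNet18 experiments in \cite{li26}, which our model does not cover, gave fitted values of $0.87$ and $0.52$.
\item[(2)] \textbf{The biases act differently in the two losses.} CE admits a joint motion of biases and vectors that preserves all predicted probabilities to first order without being a symmetry. This motion produces the factor $1/\gamma$ in $\rho_{\ce}$. It does not preserve the probabilities of BCE.
\item[(3)] \textbf{Small scale factors are slower than a one-step estimate suggests.} For $K\ge4$, the slowest directions are those that equalize the angles between classes. They have curvature of order $\gamma^2$, so the linear law of \cite{li26} overestimates the terminal speed.
\end{itemize}

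\section{Discussion, Limitation, and Future Work}

\textbf{Scope.}\quad
The results concern free features and continuous time. We make no claim about a particular network or stochastic optimizer. Theorem~\ref{t:rate} is global, but its implied constant depends on the initial point. The uniform upper bound on $T$ requires \eqref{e:basin}.

\textbf{Remaining cases.}\quad
We do not know whether Theorem~\ref{t:land}(a) holds for BCE when $d=K$. For CE with $d=K-1$, the range $(K-2)/2<\gamma\le K-1$ remains open.

\section{Conclusions}

With enough feature dimensions, normalized CE and BCE both lead to neural collapse from almost every initial point, at every scale factor. The scale factor determines only how long this takes. Both losses slow down polynomially at small $\gamma$ and exponentially at large $\gamma$, where the exponent of BCE is half that of CE.

\appendix
\section{Proof of Theorems}

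\subsection{Basics}

Let $G\in\R^{K\times N}$ have columns $G_i=\nabla L_{y_i}(z_i)$. For both losses, $G_{y_ii}<0<G_{ji}$ when $j\ne y_i$. For CE, we also have $\one^\top G=0$. Define
\[
\lambda_i=-\sum_kG_{ki}w_k^\top h_i,\qquad
\mu_k=-\sum_iG_{ki}w_k^\top h_i,
\]
\[
V=\begin{pmatrix}W\\H\end{pmatrix},\qquad
S=\begin{pmatrix}\diag\mu&G\\G^\top&\diag\lambda\end{pmatrix},\qquad
S[\Delta]=\operatorname{tr}(\Delta^\top S\Delta).
\]
Note that $\sum_k\mu_k=\sum_i\lambda_i$. Unmarked norms are Euclidean or Frobenius norms.

Projection onto the tangent spaces gives
\begin{equation}\label{e:grad}
\grad_Vf=\frac\gamma N SV,\qquad\nabla_bf=-\frac1NG\one .
\end{equation}
Thus, at a critical point,
\begin{equation}\label{e:crit}
W^\top G_i=-\lambda_ih_i,\qquad\sum_iG_{ki}h_i=-\mu_kw_k,\qquad G\one=0 .
\end{equation}
Let $(\Delta,\beta)$ be a tangent vector, where $\Delta$ has rows $\Delta w_k$ and $\Delta h_i$. Put $\dot z_{ki}=\gamma(\Delta w_k^\top h_i+w_k^\top\Delta h_i)-\beta_k$. Differentiating twice along geodesics gives
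\begin{equation}\label{e:hess}
N\Hess f[\Delta,\beta]=\sum_i\dot z_i^\top\nabla^2L_{y_i}(z_i)\,\dot z_i+\gamma S[\Delta].
\end{equation}
For any other point $x'=(V',b')$, the rows of $V'$ have unit length, so
\[
S[V']=2\sum_{k,i}G_{ki}\big(w_k'^\top h_i'-w_k^\top h_i\big).
\]
Convexity of the $L_k$ therefore yields
\begin{equation}\label{e:conv}
N\big(f(x')-f(x)\big)\ge\frac\gamma2S[V']-(G\one)^\top(b'-b).
\end{equation}

The first lemma is the usual rank-deficiency argument \cite{journee}.

\begin{lemma}\label{l:rank}
A second-order critical point with $Vu=0$ for some unit vector $u$ is a global minimizer.
\end{lemma}
\begin{proof}
For each $\xi\in\R^{K+N}$, the direction $(\xi u^\top,0)$ is tangent and has $\dot z=0$. By \eqref{e:hess}, $S\succeq0$. Now apply \eqref{e:conv} with $G\one=0$.
\end{proof}

\begin{lemma}\label{l:mono}
If $y_i=y_{i'}$, then $(\lambda_i+\lambda_{i'})\|h_i-h_{i'}\|\le4\|SV\|$.
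\end{lemma}
\begin{proof}
The vector $e_i=W^\top G_i+\lambda_ih_i$ is a row of $SV$. The gradient of a convex function is monotone, so
\[
0\le(W^\top G_i-W^\top G_{i'})^\top(h_i-h_{i'})
=(e_i-e_{i'})^\top(h_i-h_{i'})-\tfrac12(\lambda_i+\lambda_{i'})\|h_i-h_{i'}\|^2 .
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Call unit vectors $p_1,\dots,p_K$ \emph{$\delta$-independent} if
\[
\Big\|\sum_kc_kp_k\Big\|\ge\frac\delta2\|c\|_1\qquad\text{whenever }\sum_kc_k=0 .
\]
Affinely independent vectors are $\delta$-independent for some $\delta>0$. For each class $k$, let $\hat h_k$ be the feature of its first sample.

The next lemma replaces rank deficiency by affine independence. It does not require $x$ to be critical.

\begin{lemma}\label{l:gap}
Let $d\ge K-1$, let $\delta\in(0,1]$, and let $(V^\star,b^\star\one)$ be an NC point. Suppose one of the following holds at $x$:
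\begin{itemize}
\item[(i)] the loss is CE, all $\lambda_i\ge0$, and the $w_k$ are $\delta$-independent;
\item[(ii)] the loss is BCE, all $\mu_k\ge0$, all $\lambda_i\ge\delta\|G_i\|_1$, and the $\hat h_k$ are $\delta$-independent.
\end{itemize}
Then, for some $C=C(K,n,\delta)$,
\[
f(x)-f^\star\le C\|\grad_Vf\|+\big(C\gamma+\|b-b^\star\one\|\big)\|\nabla_bf\| .
\]
\end{lemma}
\begin{proof}
Let $p_k=w_k$ in case (i) and $p_k=\hat h_k$ in case (ii). Define a linear map $M$ by $M(p_k-p_1)=w_k^\star-w_1^\star$ on the span of these differences, and by zero on its orthogonal complement. By $\delta$-independence, $\|M\|_{\rm op}\le2/\delta$. With $c=w_1^\star-Mp_1$, we have $w_k^\star=Mp_k+c$ for every $k$.

Put $X=VM^\top$ and $E=V^\star-X$, and denote the rows of $E$ by $E^w_k$ and $E^h_i$. These rows and $c$ have norm at most $1+2/\delta$. Since $SX=(SV)M^\top$,
\begin{equation}\label{e:split}
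S[V^\star]=S[E]+\langle SX,2V^\star-X\rangle\ge S[E]-C\|SV\| .
\end{equation}

In case (i), $E^w_k=c$ for all $k$. The cross term in $S[E]$ vanishes because $\one^\top G=0$. Hence
\[
S[E]=\|c\|^2\sum_k\mu_k+\sum_i\lambda_i\|E^h_i\|^2\ge0,
\]
where we used $\sum_k\mu_k=\sum_i\lambda_i$.

In case (ii), $E^h_i=c+M(\hat h_{y_i}-h_i)$. Dropping the nonnegative diagonal terms gives
\[
S[E]\ge2\sum_k(G\one)_k\,c^\top E^w_k-C\sum_i\|G_i\|_1\|\hat h_{y_i}-h_i\| .
\]
By Lemma~\ref{l:mono}, each term of the last sum is at most $4\|SV\|/\delta$.

In both cases, \eqref{e:split} gives $S[V^\star]\ge-C(\|SV\|+\|G\one\|)$. Substitute this into \eqref{e:conv} and use \eqref{e:grad}.
\end{proof}

For CE with biases fixed at zero, the term with $G\one$ is absent from \eqref{e:conv}, and $\nabla_bf$ is absent from the bound in Lemma~\ref{l:gap}. The CE arguments in the next two subsections then apply unchanged.

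\subsection{Proof of Theorem~\ref{t:land}}\label{a:land}

\begin{lemma}\label{l:nonzero}
Suppose $d\ge3$ for CE, or $d\ge K+1$ for BCE. At a second-order critical point, $\lambda_i\ne0$ for every $i$.
\end{lemma}
\begin{proof}
Suppose $\lambda_i=0$, so that $W^\top G_i=0$. For CE, this expresses the unit vector $w_{y_i}$ as a convex combination, with positive weights, of the other unit vectors $w_j$. They are then all equal. For BCE, it gives $\operatorname{rank}W\le K-1$. In either case, there is a unit vector $u$ orthogonal to $h_i$ and to all $w_k$.

Consider the direction whose only nonzero component is $\Delta h_i=u$. It has $\dot z=0$, so by \eqref{e:hess} its Hessian value is $\gamma\lambda_i/N=0$. Since the Hessian is positive semidefinite, this direction lies in its kernel. However, its Hessian pairing with the direction $\Delta w_1=u$ is $\gamma G_{1i}/N\ne0$, a contradiction.
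\end{proof}

\begin{lemma}\label{l:pos}
For CE with $d\ge K-1$, a second-order critical point with all $\lambda_i>0$ is a global minimizer.
\end{lemma}
\begin{proof}
Let $\mathcal A=\operatorname{span}\{w_j-w_k:j,k\in[K]\}$. By \eqref{e:crit} and $\one^\top G=0$, every $h_i$ lies in $\mathcal A$, and $\sum_k\mu_kw_k=0$.

If $\dim\mathcal A<d$, take a unit vector $u\perp\mathcal A$. The numbers $u^\top w_k$ are all equal. They vanish because $\sum_k\mu_kw_k=0$ and $\sum_k\mu_k=\sum_i\lambda_i>0$. Thus $Vu=0$, and Lemma~\ref{l:rank} applies.

Otherwise $\dim\mathcal A=d=K-1$. The $w_k$ are then affinely independent, and Lemma~\ref{l:gap}(i) gives $f=f^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:land}]
(a) By Lemma~\ref{l:nonzero}, all $\lambda_i$ are nonzero. For BCE, \eqref{e:crit} then places every $h_i$ in the span of the $w_k$. This span has dimension at most $K<d$, so Lemma~\ref{l:rank} applies.

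For CE, \eqref{e:crit} places every $h_i$ in $\mathcal A$, which has dimension at most $K-1<d$. Take a unit vector $u\perp\mathcal A$. The direction $\Delta h_i=u$ is tangent, and $\dot z_i=\gamma Wu$ is a multiple of $\one$. Since $\nabla^2L^{\ce}_k\one=0$, equation \eqref{e:hess} gives $\lambda_i\ge0$. Hence all $\lambda_i>0$, and Lemma~\ref{l:pos} applies.

(b) For CE, CC I gives
\begin{equation}\label{e:lam}
\lambda_i=\sum_{j\ne y_i}G_{ji}(w_{y_i}-w_j)^\top h_i>0,
\end{equation}
and Lemma~\ref{l:pos} applies.

For BCE, CC II makes every term $-G_{ki}w_k^\top h_i$ positive. Thus all $\lambda_i$ and $\mu_k$ are positive, and Lemma~\ref{l:mono} gives $h_i=\hat h_{y_i}$. If the $\hat h_k$ are affinely independent, Lemma~\ref{l:gap}(ii) applies for a small enough $\delta$. Otherwise their affine hull has dimension at most $K-2$. It contains the origin, because $\sum_i\lambda_ih_i=-W^\top G\one=0$. It is therefore a proper linear subspace, and by \eqref{e:crit} it contains every $w_k$. Lemma~\ref{l:rank} applies.

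In all cases the point is a global minimizer, hence an NC point by Theorem~\ref{t:known}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:low}}\label{a:low}

(a) By Lemmas~\ref{l:nonzero} and~\ref{l:pos}, it suffices to exclude $\lambda_i<0$. Suppose that $\lambda_i<0$. Put
\[
k=y_i,\qquad s=-G_{ki},\qquad \bar w=\frac1s\sum_{j\ne k}G_{ji}w_j .
\]
Then $s(\bar w-w_k)=-\lambda_ih_i$, so $|\lambda_i|\ge s(1-\|\bar w\|)$. For a unit vector $v\perp h_i$, we also get $v^\top w_k=v^\top\bar w$.

The quadratic form $\nabla^2L^{\ce}_k$ is the variance under the softmax probabilities. Applying \eqref{e:hess} to $\Delta h_i=v$ therefore gives
\[
\gamma\sum_{j\ne k}G_{ji}\big(v^\top(w_j-\bar w)\big)^2\ge|\lambda_i| .
\]
Summing over an orthonormal basis of $h_i^\perp$ yields
\[
\gamma s(1-\|\bar w\|^2)\ge(K-2)|\lambda_i|\ge(K-2)s(1-\|\bar w\|).
\]
The middle term is positive, so $\|\bar w\|<1$. Thus $2\gamma>\gamma(1+\|\bar w\|)\ge K-2$, contrary to the hypothesis.

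\medskip
(b) Fix $(W,b)$ from an NC point. We first show that $-w_1$ is a strict local minimizer of $h\mapsto L_1(\gamma Wh-b)$ on the sphere. Write $h=-\sqrt{1-\|v\|^2}\,w_1+v$ with $v\perp w_1$. We have $\sum_{j\ne1}w_j^\top v=0$, and, since $d=K-1$, also $\sum_{j\ne1}(w_j^\top v)^2=\kappa\|v\|^2$.

For CE, the loss is an increasing function of
\[
\log\sum_{j\ne1}\e^{\gamma(w_j-w_1)^\top h}
=\kappa\gamma+\log(K-1)+\frac{\kappa\gamma}2\Big(\frac\gamma{K-1}-1\Big)\|v\|^2+O(\|v\|^3).
\]
The quadratic coefficient is positive when $\gamma>K-1$.

For BCE with $K=4$, put $p=\sigma(\gamma/3-b^\star)$. The loss equals
\[
\text{const}+\tfrac12\Big[\tfrac43\gamma^2p(1-p)-\gamma\big(\sigma(\gamma+b^\star)+p\big)\Big]\|v\|^2+O(\|v\|^3).
\]
From \eqref{e:q} and $q_{\bce}=\sigma(-\gamma/3-b^\star)$, we get $b^\star-\gamma/3\to\frac12\log3$. Hence $p\to1/(1+\sqrt3)$, and the bracket is positive for large $\gamma$.

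We now pass to the full objective. For CE we restrict to $\one^\top b=0$, which loses nothing by shift invariance. The continuous function
\[
\psi(W,b)=\min_Hf(W,H,b)=\frac1K\sum_k\min_{\|h\|=1}L_k(\gamma Wh-b)
\]
does not depend on $n$. Its minimizers are the pairs $(W,b)$ of NC points, and they form one compact orbit under $O(d)$.

By the preceding calculation and continuity, there are a small $\varepsilon>0$ and a compact neighborhood $\mathcal U$ of this orbit with the following property. For every $(W,b)\in\mathcal U$, the value of $L_1(\gamma Wh-b)$ at $h=-w_1$ is strictly below its values on the circle or sphere $\{h:\|h\|=1,\ \|h+w_1\|=\varepsilon\}$. Moreover, $\psi\ge f^\star+\eta$ on $\partial\mathcal U$ for some $\eta>0$.

Let sample $1$ belong to class $1$. Minimize $f$ over the compact set defined by $(W,b)\in\mathcal U$ and $\|h_1+w_1\|\le\varepsilon$. Only one feature is constrained, so the minimum is at most $f^\star+C/N$, with $C$ independent of $n$. For $N>C/\eta$, a minimizer cannot have $(W,b)\in\partial\mathcal U$. By the choice of $\mathcal U$, it cannot have $\|h_1+w_1\|=\varepsilon$ either. It is therefore a local minimizer of $f$. It is not global, because $h_1\ne w_1$. \qed

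\subsection{Proof of Theorem~\ref{t:rate}}\label{a:rate}

The set $\mathcal N$ of NC points is a single orbit of the symmetry group, which is $O(d)$ for BCE and $O(d)\times\R$ for CE. The factor $\R$ shifts all biases equally. Thus $\mathcal N$ is a closed submanifold of dimension $(K-1)(d-K/2)$, plus one for CE.

\begin{lemma}\label{l:spec}
Let $d\ge K$. At an NC point, the kernel of $\Hess f$ is the tangent space of $\mathcal N$, and the least positive eigenvalue is $\rho$.
\end{lemma}
\begin{proof}
At an NC point, $G_{ki}=q$ for $k\ne y_i$ and $G_{y_ii}=-a$. Hence $\lambda_i=Kq$, $\mu_k=nKq$, and
\[
S[\Delta]=Kq\sum_i\|\Delta h_i-\Delta w_{y_i}\|^2+2q\Big(\sum_k\Delta w_k\Big)^{\!\top}\Big(\sum_i\Delta h_i\Big).
\]
Let $\mathcal W$ be the $(K-1)$-dimensional span of the $w_k$. We use three elementary facts. First, $\sum_kw_k=0$. Second, $\|Wv\|^2=\kappa\|v\|^2$ for $v\in\mathcal W$. Third, for both losses, $\nabla^2L_k$ acts as multiplication by $D$ on vectors with zero sum and zero $k$th entry.

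We split the tangent space into subspaces that are orthogonal for both the metric and the Hessian.

\emph{Within-class directions.} Here $\Delta W=0$, $\beta=0$, and the $\Delta h_i$ sum to zero in each class. These directions exist when $n\ge2$. By \eqref{e:hess}, the eigenvalue is $B/n$ for components in $\mathcal W^\perp$ and $(A+B)/n$ for components in $\mathcal W$.

The orthogonal complement consists of directions with $\Delta w_k=u_k$ and $\Delta h_i=v_{y_i}$. Their squared norm is $\sum_k\|u_k\|^2+n\sum_k\|v_k\|^2+\|\beta\|^2$. Writing $\dot z_k$ for the common score variation in class $k$, their Hessian value is
\begin{equation}\label{e:red}
\frac1K\sum_k\dot z_k^\top\nabla^2L_k\,\dot z_k
+B\Big[\sum_k\|u_k-v_k\|^2+\frac2K\Big(\sum_ku_k\Big)^{\!\top}\Big(\sum_kv_k\Big)\Big].
\end{equation}

\emph{Directions in $\mathcal W^\perp$.} These have $\dot z=0$. If $\sum_k u_k=\sum_k v_k=0$, the eigenvalues are $B(1+1/n)$ and $0$, the latter with multiplicity $(K-1)(d-K+1)$. If $u_k$ and $v_k$ do not depend on $k$, the eigenvalues are $B$ and $B/n=\rho_1$.

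It remains to treat $u_k,v_k\in\mathcal W$ together with $\beta$. Encode the vectors by $U_{jk}=w_j^\top u_k$ and $Y_{jk}=w_j^\top v_k$. Each of $U,Y$ ranges over the space $\mathcal Z$ of matrices with zero diagonal and zero column sums. We have
\[
\sum_k\|u_k\|^2=\|U\|^2/\kappa,\qquad \dot z_{jk}=\gamma(U_{kj}+Y_{jk})-\beta_j .
\]
The space $\mathcal Z$ has dimension $K(K-2)$. It is the orthogonal sum of three subspaces:
\begin{itemize}
\item its symmetric elements, of dimension $K(K-3)/2$;
\item its antisymmetric elements, of dimension $(K-1)(K-2)/2$;
\item the matrices $E(\xi)$ with off-diagonal entries $\xi_j+r\xi_k$, where $\one^\top\xi=0$.
\end{itemize}
Matrices of the first two types also have zero row sums. For these, $\sum_k u_k=\sum_k v_k=0$, and $\dot z$ is again of the same type. By the third fact above, they are Hessian-orthogonal to the last type and to the biases.

\emph{Symmetric matrices.} Take $U=\alpha_1E$ and $Y=\alpha_2E$ with $\|E\|^2=\kappa$. The squared norm is $\alpha_1^2+n\alpha_2^2$, and \eqref{e:red} equals
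\[
A(\alpha_1+\alpha_2)^2+B(\alpha_1-\alpha_2)^2 .
\]
The eigenvalues are the two positive roots of \eqref{e:quad}. This block is absent for $K=3$.

\emph{Antisymmetric matrices.} The same substitution gives $(A+B)(\alpha_1-\alpha_2)^2$. The eigenvalues are $(A+B)(1+1/n)$ and $0$, the latter with multiplicity $(K-1)(K-2)/2$.

\emph{Directions coupled to the biases.} Take $U=\alpha_1E(\xi)$, $Y=\alpha_2E(\xi)$ and $\beta=\zeta\xi$, where $\|\xi\|=1$. Direct summation gives
\[
\|E(\xi)\|^2=\kappa(K-2),\qquad E(\xi)\one=\kappa(K-2)\xi .
\]
The squared norm is therefore $(K-2)(\alpha_1^2+n\alpha_2^2)+\zeta^2$, and the bracket in \eqref{e:red} is $(K-2)(\alpha_1^2+\alpha_2^2-2r\alpha_1\alpha_2)$. The score variations are
\[
\dot z_{kk}=-\zeta\xi_k,\qquad \dot z_{jk}=P\,E(\xi)_{jk}+R\,\xi_k\quad(j\ne k).
\]
For CE, take variances under the probabilities $1-a,q,\dots,q$. For BCE, use the diagonal Hessian with entries $a(1-a),D,\dots,D$. This gives
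\[
\sum_k\dot z_k^\top\nabla^2L_k\,\dot z_k=\kappa(K-2)DP^2+
\begin{cases}a(1-a)(R+\zeta)^2&\text{(CE)},\\(K-1)DR^2+a(1-a)\zeta^2&\text{(BCE)}.\end{cases}
\]
So \eqref{e:red} equals the form $\Phi$ in \eqref{e:Phi}. Orthogonal choices of $\xi$ give orthogonal blocks, by permutation symmetry and Schur's lemma. The form $\Phi$ is positive definite: its first term vanishes only if $\alpha_1=\alpha_2=0$, and then $P=-\zeta$. The least eigenvalue of this block is $\rho_2$.

\emph{Constant biases.} The direction $\beta=\one$ has eigenvalue $0$ for CE. For BCE its eigenvalue is $\big(a(1-a)+(K-1)D\big)/K$, which equals $\Phi(0,0,1)$ and so is at least $\rho_2$.

The multiplicities of the eigenvalue zero add up to $\dim\mathcal N$. The tangent space of $\mathcal N$ lies in the kernel, so the two coincide. The least positive eigenvalue listed is $\min\{\rho_1,\rho_2,\rho_3\}$.
\end{proof}

We next recall the cone estimate behind stable manifold theorems, with its short proof.

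\begin{lemma}\label{l:cone}
Let $\bar x$ be a critical point, and let $\theta\in\R$ not be an eigenvalue of its Hessian. Let $\Pi_-$ and $\Pi_+$ project onto the eigenspaces with eigenvalues below and above $\theta$. In normal coordinates there is a ball around $\bar x$ with the following property. If two trajectories $y,y'$ stay in the ball for $t\ge0$ and $y(t)-y'(t)=O(\e^{-\theta t})$, then
\[
\|\Pi_-(y(0)-y'(0))\|\le\|\Pi_+(y(0)-y'(0))\| .
\]
\end{lemma}
\begin{proof}
Let $g$ be the distance from $\theta$ to the spectrum. Choose the ball so that the nonlinear part of the vector field is $(g/2)$-Lipschitz on it. Put $v=\e^{\theta t}(y-y')$ and $Q=\|\Pi_-v\|^2-\|\Pi_+v\|^2$. Then
\[
\dot Q\ge2g\|v\|^2-g\|v\|^2\ge gQ .
\]
If $Q(0)>0$, then $Q$ is unbounded, which contradicts the boundedness of $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}(a)]
\emph{Convergence.} The gradient is bounded, so the flow is complete and its time maps are diffeomorphisms. The loss does not increase along a trajectory.

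For BCE, we have $L_k(z)\ge\max\{-z_k,z_j\}$ for $j\ne k$, so $|b_k|\le\gamma+Nf$. For CE, we have $L_k(z)\ge z_j-z_k$, so $|b_k-b_j|\le2\gamma+Nf$, and the sum $\one^\top b$ is conserved. Every forward trajectory therefore stays in a compact set. By {\L}ojasiewicz's theorem \cite{loj}, a precompact gradient trajectory of a real-analytic function on a real-analytic Riemannian manifold converges to a critical point. This applies to $f$.

\emph{Saddles are avoided.} By Theorem~\ref{t:land}(a), each critical point outside $\mathcal N$ has a negative Hessian eigenvalue. Apply Lemma~\ref{l:cone} there with some $\theta<0$ above that eigenvalue. Bounded differences are $O(\e^{-\theta t})$. So the initial points whose trajectories stay in the ball lie on a Lipschitz graph over a proper subspace, which is a null set.

Countably many such open balls cover the critical points outside $\mathcal N$. A trajectory converging to one of these points stays in one of the balls after some integer time. The initial points of all such trajectories therefore form a null set.

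\emph{The rate is at least $\rho$.} Fix $0<\theta<\rho$. Near $x_\infty\in\mathcal N$, expand $f$ and its gradient in the directions normal to $\mathcal N$. Lemma~\ref{l:spec} gives
\[
2\theta(f-f^\star)\le\|\grad f\|^2\le C(f-f^\star)
\]
on a neighborhood of $x_\infty$. The first inequality gives $f-f^\star=O(\e^{-2\theta t})$. The second then gives $\|\dot x\|=O(\e^{-\theta t})$, and integration proves the bound on the distance.

\emph{The rate is at most $\rho$.} Fix $\theta>\rho$ outside the spectrum. For $\bar x\in\mathcal N$, let $F(\bar x)$ be the set of initial points whose trajectories converge to $\bar x$ with error $O(\e^{-\theta t})$. The range of $\Pi_-$ contains the kernel of the Hessian and an eigenvector for $\rho$. By Lemma~\ref{l:cone} and pulling back by integer times, $F(\bar x)$ is a countable union of locally Lipschitz images of subsets of $\R^\ell$, where
\[
\ell\le\dim\mathcal X-\dim\mathcal N-1 .
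\]
Each symmetry $g$ satisfies $F(g\bar x)=gF(\bar x)$. Cover $\mathcal N$ by countably many smooth local sections of the orbit map $g\mapsto g\bar x$. Then $\bigcup_{y\in\mathcal N}F(y)$ is a countable union of locally Lipschitz images of subsets of $\R^{\ell+\dim\mathcal N}$. It is therefore null. Taking a sequence $\theta\downarrow\rho$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}(b) and (c)]
As $\gamma\to\infty$, we have $A/B\to\infty$, so $\rho_3\sim4B/(n+1)$ when $K\ge4$. Thus $\rho_1$ and $\rho_3$ are at least of order $\gamma q$.

To evaluate $\rho_2$, substitute $\alpha_j=\tilde\alpha_j/\gamma$. The denominator in its definition converges to $\zeta^2$. The forms $P$ and $R$ no longer depend on $\gamma$, and $(P,R,\zeta)$ are linear coordinates on $\R^3$.

For BCE, $\Phi/q$ converges to the positive definite form
\[
(1-r)P^2+\frac{K-1}K(R^2+\zeta^2).
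\]
Hence $\rho_2\sim(K-1)q/K$.

For CE, $\gamma\Phi/q=\gamma\Phi_0+\Phi_1$, where
\[
\Phi_0=(1-r)P^2+\frac{(K-1)(1-a)}K(R+\zeta)^2,\qquad
\Phi_1=(K-2)(\tilde\alpha_1^2+\tilde\alpha_2^2-2r\tilde\alpha_1\tilde\alpha_2).
\]
The kernel of $\Phi_0$ is the line spanned by $e=(1,-1,-(1-r))$, and $\Phi_0$ is uniformly positive transverse to it. Testing with $e$ bounds $\gamma\rho_2/q$ from above. So $\gamma\Phi_0$ stays bounded at unit minimizers, and these minimizers approach the line. It follows that
\[
\frac{\gamma\rho_2}q\longrightarrow\frac{\Phi_1(e)}{(1-r)^2}=\frac{2K(K-1)}{K-2}.
\]
For both losses $\rho=\rho_2$ for large $\gamma$, and \eqref{e:q} gives (b).

As $\gamma\to0$, we have $q\to1/K$, so $\rho_1=\Theta(\gamma)$. Since $P=-\zeta+O(\gamma\|\alpha\|)$, we also have $\Phi\ge c(\gamma\|\alpha\|^2+\zeta^2)$ for some $c>0$. Thus $\rho_2\ge c'\gamma$, which settles $K=3$.

For $K\ge4$, we have $A/B\to0$, and therefore $\rho=\rho_3\sim4A/(n+1)$. Finally, $D\to1/K$ for CE and $D\to(K-1)/K^2$ for BCE. This gives (c).
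\end{proof}

\subsection{Proof of Theorem~\ref{t:time}}\label{a:time}

(a) For both losses, $\|G_i\|_1\le2L_{y_i}(z_i)$. For CE this follows from $1-p\le-\log p$, and for BCE from $\sigma(z)\le\log(1+\e^z)$. The gradients with respect to $W$, $H$ and $b$ thus have norms at most $2\gamma f$, $2\gamma f$ and $2f$. Consequently,
\[
\frac{d}{dt}\frac1f=\frac{\|\grad f\|^2}{f^2}\le8\gamma^2+4\le12\gamma^2 .
\]
By time $T$, the quantity $1/f$ must increase by at least $1/(4f^\star)$. This proves (a).

\medskip
(b) The sublevel set \eqref{e:basin} is forward invariant. We check that Lemma~\ref{l:gap} applies throughout it with $\delta=m-1$.

Put $\tau=b/\gamma$. Each sample has loss at most $\frac12\e^{-\omega m\gamma}$, so
\begin{equation}\label{e:small}
\e^{L_{y_i}(z_i)}-1\le\e^{-\omega m\gamma}.
\end{equation}
Every $c\in\R^K$ with zero sum and $\|c\|_1=2$ has the form $\pi-\pi'$, where $\pi$ and $\pi'$ are probability vectors with disjoint supports. For unit vectors $p_k$, put $v=\sum_k\pi_kp_k$ and $v'=\sum_k\pi'_kp_k$. Since $\sum_k\pi_k\|p_k-v\|^2=1-\|v\|^2\le1$,
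\begin{equation}\label{e:radon}
\sum_k\pi_k\|p_k-v'\|\le1+\|v-v'\| .
\end{equation}

\emph{CE.} By \eqref{e:small}, for $y_i=k\ne j$,
\begin{equation}\label{e:margin}
(w_k-w_j)^\top h_i\ge m+\tau_k-\tau_j .
\end{equation}
The left side is at most $2$. Using all ordered pairs gives $|\tau_k-\tau_j|\le2-m$. The right side of \eqref{e:margin} is then at least $2\delta$, so $\lambda_i>0$ by \eqref{e:lam}.

Take $p_k=w_k$. For $k$ in the support of $\pi$, averaging \eqref{e:margin} over $\pi'$ gives
\[
\|w_k-v'\|\ge(w_k-v')^\top\hat h_k\ge m+\tau_k-\pi'^\top\tau .
\]
By \eqref{e:radon}, $1+\|v-v'\|\ge m+(\pi-\pi')^\top\tau$. Exchanging $\pi$ and $\pi'$ and adding yields $\|v-v'\|\ge\delta$. So the $w_k$ are $\delta$-independent. Choosing $b^\star=b_1$, we also have $\|b-b^\star\one\|\le\sqrt K\gamma$.

\emph{BCE.} By \eqref{e:small},
\[
w_k^\top h_i\ge\tau_k+\frac m2\quad(y_i=k),\qquad
w_k^\top h_i\le\tau_k-\frac m2\quad(y_i\ne k).
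\]
These inequalities force $|\tau_k|\le1-m/2$. Hence $w_k^\top h_i\ge\delta$ in the first case and $w_k^\top h_i\le-\delta$ in the second. It follows that $\mu_k>0$ and $\lambda_i\ge\delta\|G_i\|_1$.

Moreover, $w_k^\top(\hat h_k-\hat h_j)\ge m$ for $j\ne k$. With $p_k=\hat h_k$, this gives $\|\hat h_k-v'\|\ge m$ on the support of $\pi$. By \eqref{e:radon}, $\|v-v'\|\ge\delta$, so the $\hat h_k$ are $\delta$-independent. The NC points also lie in the sublevel set, so $|b^\star|\le\gamma$ and $\|b-b^\star\one\|\le2\sqrt K\gamma$.

For either loss, Lemma~\ref{l:gap} now gives
\[
f-f^\star\le C_1\gamma\|\grad f\|
\]
throughout the sublevel set, with $C_1=C_1(K,n,m)$. As long as $f>f^\star$, we obtain
\[
\frac d{dt}\frac1{f-f^\star}\ge\frac1{C_1^2\gamma^2},
\]
and hence $f(x(t))-f^\star\le C_1^2\gamma^2/t$. The trajectory converges by the first step in the proof of Theorem~\ref{t:rate}(a), which holds in every dimension. Its limit has loss $f^\star$ and is therefore an NC point.

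\medskip
(c) Minimize $f$ over configurations whose vectors lie in a fixed subspace of dimension $K-2$. A minimizer exists by the bounds on $b$ in Appendix~\ref{a:rate}, after centering $b$ for CE. The rows of $SV$ lie in the same subspace, so the minimizer is a critical point on all of $\mathcal X$. It is not an NC point, because NC points have rank $K-1$.

To bound its loss, note that $K\le2(K-2)$. Choose the $w_k$ to be distinct vectors among the signed elements of an orthonormal basis of the subspace, and set $h_i=w_{y_i}$. Take $b=0$ for CE and $b=(\gamma/2)\one$ for BCE. This configuration has loss at most $K\e^{-\omega\gamma}$, which is below the threshold in \eqref{e:basin} when $m<1$ and $\gamma$ is large. \qed

\end{document}
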